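\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Selling an Item through Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who knows the quality of an indivisible item faces buyers with independent private types. Fan and Shen found her optimal mechanism when she can commit to how she uses this knowledge. We ask whether she can earn the same revenue when only the rules of the auction are enforced. She may lie about the quality and withdraw the item, there is no mediator, and the only payment is the price of the item.

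We construct a Dutch auction in which the seller makes unverifiable and increasingly precise statements while the clock runs. When all values are non-decreasing in quality, we characterize the threshold allocations that such auctions implement, for any number of buyers. Under the linear valuations of Fan and Shen and mild technical conditions, the auction earns the full commitment revenue whenever their virtual reserve is non-decreasing in quality and their mechanism never sells below the seller's own value. The type distributions may be asymmetric and irregular. If the reserve is not monotone, we iron it. Under the corresponding no-loss condition, the auction is then optimal among all mechanisms in which the seller can lie. For one buyer and finitely many qualities, the characterization extends to all finite public negotiations.
\end{abstract}

\section{Introduction}

\citet{fs} study a seller who privately observes the quality $q$ of her item. She values it at $r(q)$, and a buyer of type $t_i$ values it at $\alpha(q)t_i$. Their optimal mechanism takes one round. The buyers report their types, and the seller approaches the buyer with the highest virtual value if that value exceeds the virtual reserve $r(q)/\alpha(q)$. The price depends on his report alone.

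Like most work on persuasion, this solution needs the seller to obey a rule whose input only she can see. She usually has a reason to disobey it. Once the reports are in, she wants to sell whenever the price exceeds $r(q)$, and this is not what the rule prescribes. She could announce the quality first and then run the auction suited to it, but she would be tempted to exaggerate. So it is not clear how much of the optimal revenue is available to a seller who cannot be audited.

We show that on a large class of instances all of it is. Commitment can be replaced by the \emph{timing} of disclosure. While several qualities make the same statement they receive the same price, which moves money from the better ones to the worse ones. If each pool of qualities lasts for just the right length of time, this transfer removes the gain from lying. The price that each buyer pays remains correct on average, so no revenue is lost.

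\subsection{Our Results}

Throughout, all values are non-decreasing in quality. The rules of the auction are fixed in advance and enforced, but nothing ties the seller's moves to the true quality. We call such a seller \emph{strategic}.

Our main result (Theorem~\ref{thm:main}) concerns linear valuations (Assumption~\ref{as:lin}) and any number of buyers. We find the optimal allocation for a strategic seller who may use mediators and arbitrary transfers. We then give a necessary and sufficient condition for a Dutch auction with cheap talk, which uses neither, to implement it. The condition holds whenever the one-round mechanism for that allocation never sells at a loss. If $r/\alpha$ is also non-decreasing, the auction earns exactly the commitment revenue.

This rests on a characterization of all threshold allocations that such auctions implement, for general monotone valuations (Theorem~\ref{thm:char}). The condition is that every submarket, obtained by deleting the lowest qualities and the highest bids, pays for itself. The construction is explicit. At each time we iron a function of quality, and the seller announces the ironing interval that contains her quality.

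With one buyer and $m$ qualities, no finite public negotiation implements any further threshold allocation, and $m$ offers suffice (Theorem~\ref{thm:neg}). This takes the place of the reduction to one round in \citet{fs}, which fails for a strategic seller (Section~\ref{sec:example}). When our condition is violated, we do not determine the best protocol without side payments.

\subsection{Related work}

Bayesian persuasion \citep{kg} differs from cheap talk \citep{cs} in the sender's commitment. \citet{lr} and \citet{ll} study what survives when it is removed or weakened. \citet{ah} show that long conversations can achieve more than a single message. \citet{mpw} study long conversations before bilateral trade, but their agents commit to their signals. In the auction of \citet{bw}, a committed seller discloses information gradually in order to relax the \emph{buyers'} participation constraints. Here gradual disclosure disciplines the seller.

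\citet{jm} and \citet{cry} analyze an informed seller who signals quality through her reserve price, at the cost of distorting it. \citet{ks} study an informed seller with one buyer and no quality-dependent cost. Credibility in the sense of \citet{al} concerns lies about other buyers' bids, which cannot occur when moves are public.

The closest characterization is due to \citet{ghm}. They consider an informed seller and one buyer who has no private information and can veto the trade. They show that the buyer must break even on every upper set of qualities. Our inequalities with $h=0$ below are the analogue of theirs. We allow many privately informed buyers, and our inequalities have a second parameter. Each has the form of the budget condition of \citet{ms}. For one buyer and private values, \citet{mp} study talk before a double auction. In that setting, \citet{ad} approximate efficient mechanisms by sequential offers, by splitting a balanced mechanism into balanced pieces. Our pools build on that idea. Their game has discounting and no enforced price schedule, so neither result contains the other. \citet{fstw} study bilateral trade with the same linear valuations and a strategic seller, through a mediator who maximizes his own profit.

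Finally, we use the ironing of \citet{myerson} in several places. Lemma~\ref{lem:key} is a time-reversed form of the convex hull formula for sticky particles \citep{bg}, with time-dependent velocities. We prove it directly.

\section{Preliminaries}

There are $n\ge1$ buyers. The type $t_i$ of buyer $i$ has distribution $F_i$, with a positive continuous density $f_i$ on $T_i=[\underline t_i,\bar t_i]\subset[0,\infty)$. We measure quality by its quantile, so $q$ is uniform on $[0,1)$. Finitely many qualities correspond to values that are step functions of $q$. The variables $q,t_1,\dots,t_n$ are independent, and utilities are quasi-linear.

\begin{assumption}\label{as:mon}
The values $r(q)$ and $v_i(t_i,q)$ lie in $[0,K]$ for a constant $K$. They are non-decreasing and right-continuous in $q$. Each $v_i$ is non-decreasing and continuous in $t_i$.
\end{assumption}

This assumption is always in force. The results on optimal revenue also use the next one.

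\begin{assumption}[Linear valuations]\label{as:lin}
We have $v_i(t_i,q)=\alpha(q)t_i$ with $\alpha>0$. The function $r$ has finitely many jumps, and $r(q)=r(q')$ implies $\alpha(q)=\alpha(q')$.
\end{assumption}

As in \citet{fs}, the seller's \emph{revenue} counts the payments she receives and also $r(q)$ if she keeps the item. Her \emph{profit} is her revenue minus $r(q)$. Let $\phi_i(t_i)=t_i-(1-F_i(t_i))/f_i(t_i)$ be the virtual value, let $\bar\phi_i$ be its ironed version, and put $\xi=r/\alpha$. For linear valuations, Theorems 2 and 3 of \citet{fs} show that the optimal revenue under commitment is
\[
U^{\mathrm{com}}=\E\Big[r(q)+\alpha(q)\big(\max_i\bar\phi_i(t_i)-\xi(q)\big)^+\Big].
\]

A \emph{mechanism for a strategic seller} is any game, possibly with a mediator and arbitrary transfers between the seller and the buyers, whose rules do not depend on $(q,t)$ and in which each buyer can secure utility zero. An \emph{equilibrium} is a Bayes--Nash equilibrium in which every type of every player, including the seller, plays a best response.

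\section{Mechanism Space}

We modify the general interactive protocol of \citet{fs} in three ways. Moves are public, the seller chooses her moves freely, and money changes hands only with the item.

\begin{definition}[Negotiation]
A negotiation is a finite game tree with publicly observed moves. Each inner node belongs to the seller, to a buyer, or to chance, and the root belongs to the seller. Every player may leave at each of his or her nodes. A leaf specifies either no sale and no payment, or a sale to one buyer at a stated price. The parent of a sale leaf is a node of that buyer.
\end{definition}

With a continuum of qualities or with competing buyers, we use a continuous clock.

\begin{definition}[Dutch auction with cheap talk]
A clock $u$ runs from $0$ to $1$.
\begin{enumerate}[nosep]
\item At each time the seller sends a public message, from a set that may depend on her earlier messages, or withdraws the item for good.
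\item The rules quote each buyer $i$ a price $p_i$, which is a bounded measurable function of the time and of the messages so far.
\item The first buyer to accept obtains the item at his quoted price, and the game ends. Ties are broken by index.
\end{enumerate}
\end{definition}

The seller sees nothing before the game ends except that nobody has accepted. Her strategy is therefore a possibly random choice of a \emph{script}, which is a path of messages together with a withdrawal time. A buyer's strategy is a stopping time with respect to the messages. We call the auction Dutch because higher types will accept earlier. The price may rise after a favorable message.

\section{Problem Formulation}

\paragraph{Threshold allocations.}
A \emph{threshold allocation} $(\tau,X)$ has two parts. The first is a family of non-increasing maps $\tau_i:T_i\to[0,1]$ such that $\min_i\tau_i(t_i)$ is uniform on $[0,1]$. The second is a non-increasing right-continuous map $X:[0,1)\to[0,1]$. Write $\sigma_i=\min_{j\ne i}\tau_j(t_j)$, with $\sigma_i=1$ if $n=1$. Buyer $i$ gets the item when
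\[
\tau_i(t_i)<\sigma_i\wedge X(q).
\]
Thus quality $q$ is sold with probability $X(q)$. No $\tau_i(t_i)$ has an atom in $[0,1)$, since the minimum would then have one, so ties can be ignored. The qualities still for sale at time $h$ form an interval
\[
\{q:X(q)>h\}=[0,e(h)).
\]

Any ranking of buyers by non-decreasing scores $\lambda_i(t_i)$ can be written in this way. Order the pairs $(i,t_i)$ lexicographically by $(\lambda_i(t_i),-i,t_i)$. Then let $\tau_i(t_i)$ be the probability that an independent type profile contains a pair ranked above $(i,t_i)$.

A Dutch auction with cheap talk \emph{implements} $(\tau,X)$ if it has an equilibrium in which type $t_i$ accepts at time $\tau_i(t_i)$ if the item is still available, quality $q$ withdraws at time $X(q)$, and each buyer's lowest type gets utility zero. A negotiation implements $(\tau,X)$ if it has an equilibrium that yields this allocation almost surely and gives the lowest types zero.

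\paragraph{The buyers' constraints.}
Let $b_i(w)=\inf\{t_i:\tau_i(t_i)<w\}$, with $\inf\emptyset=\bar t_i$. The \emph{threshold price} of buyer $i$ is
\[
\hat y_i=v_i\big(b_i(\sigma_i\wedge X(q)),q\big).
\]
It does not depend on $t_i$. His value is at least $\hat y_i$ when he wins and at most $\hat y_i$ when he does not. Hence
\begin{equation}\label{eq:thr}
\big(v_i(t_i,q)-\hat y_i\big)\,\one\{\tau_i(t_i)<\sigma_i\wedge X(q)\}=\big(v_i(t_i,q)-\hat y_i\big)^+.
\end{equation}
For $u<1$, let $w_i(u)$ be the probability that $i$ attains $\min_j\tau_j(t_j)$, given that this minimum is $u$. Put
\[
y_i(u,q)=\E[\hat y_i\mid q,\ \sigma_i>u],\qquad y(u,q)=\sum_i w_i(u)\,y_i(u,q).
\]
At threshold prices, quality $q$ would collect $\int_0^{X(q)}y(u,q)\dd u$ in expectation. Since $b_i$ is non-increasing and left-continuous, $y_i$ and $y$ are non-decreasing and right-continuous in $q$.

\paragraph{The seller's constraints.}
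A function $Z:[0,1]\to\mathbb R$ \emph{supports} $X$ if $Z(0)=0$, $Z$ is continuous on $(0,1]$, and
\begin{equation}\label{eq:supp}
Z(h)-r(q)h\le Z(X(q))-r(q)X(q)\qquad\text{for all }q,h.
\end{equation}
In words, a seller who is paid $Z(h)$ for selling with probability $h$ is willing to choose $X(q)$.

\paragraph{The budget constraints.}
For $a,h\in[0,1]$, consider the submarket made of the qualities $q\ge a$ and the acceptances at times $u\ge h$. Its surplus is
\begin{equation}\label{eq:S}
S_Z(a,h)=\int_{[a,e(h))}\Big(\int_h^{X(q)}y(u,q)\dd u-\big[Z(X(q))-Z(h)\big]\Big)\dd q .
\end{equation}
This is what its buyers pay at threshold prices, less what its sellers are owed for staying beyond time $h$. It is zero when $a\ge e(h)$.

\begin{definition}[Self-financing allocation]
A threshold allocation is self-financing if some $Z$ supporting $X$ satisfies $S_Z(0,0)=0$ and $S_Z(a,h)\ge0$ for all $a,h$.
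\end{definition}

\section{The Optimal Mechanism}\label{sec:opt}

We first define the candidate allocation for linear valuations. Let $\omega(q)=\int_0^q\alpha$, and define $H$ by $H(\omega(q))=\int_0^q r$. The \emph{ironed reserve} $\eta(q)$ is the right derivative at $\omega(q)$ of the convex envelope of $H$. It is non-negative, non-decreasing and right-continuous. It equals $\xi$ if $\xi$ is non-decreasing.

Let $\tau^*$ rank the buyers by $\bar\phi_i$, and set
\[
X^*(q)=\Pr\big[\max_i\bar\phi_i(t_i)>\eta(q)\big],\qquad
U^*=\E\Big[r(q)+\alpha(q)\big(\max_i\bar\phi_i(t_i)-\eta(q)\big)^+\Big].
\]
For this allocation and $u<X^*(0)$, define
\[
z_-(u)=\sup_{q<e(u)}r(q),\qquad p_i^*(u)=\frac1{e(u)}\int_0^{e(u)}y_i(u,q)\dd q .
\]
Here $z_-(u)$ is the seller's value for the best item still on sale at time $u$. The quantity $p_i^*(\tau_i^*(t_i))$ is the expected threshold price of type $t_i$ given that he wins. It is the price in the one-round mechanism for $(\tau^*,X^*)$, and so it is the price of \citet{fs} when $\xi$ is non-decreasing.

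\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:mon} and~\ref{as:lin}, the following hold for any number of buyers.
\begin{enumerate}[label=(\roman*)]
\item No equilibrium of any mechanism for a strategic seller has revenue above $U^*$. If $r/\alpha$ is non-decreasing, then $U^*=U^{\mathrm{com}}$.
\item Some Dutch auction with cheap talk implements $(\tau^*,X^*)$ if and only if
\begin{equation}\label{eq:main}
S_-(a,h):=\int_{[a,e(h))}\int_h^{X^*(q)}\big(y(u,q)-z_-(u)\big)\dd u\dd q\ \ge\ 0\qquad\text{for all }a,h.
\end{equation}
Its revenue is then $U^*$.
\item Condition \eqref{eq:main} holds if the one-round mechanism never sells at a loss, that is, if $p_i^*(\tau_i^*(t_i))\ge r(q)$ whenever $\tau_i^*(t_i)<X^*(q)$.
\end{enumerate}
\end{theorem}

We first characterize the implementable allocations, and then apply the characterization to $(\tau^*,X^*)$.

\subsection{Characterization of Feasible Mechanisms}

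\begin{theorem}\label{thm:char}
Under Assumption~\ref{as:mon}, for any number of buyers, a threshold allocation is implemented by some Dutch auction with cheap talk if and only if it is self-financing. The seller's messages can be taken to be nested intervals of qualities.
\end{theorem}

Necessity is proved in Appendix~\ref{app:nec}. Here we construct the auction. Fix a self-financing allocation and its function $Z$. The values of $y(u,q)$ for $u\ge X(q)$ do not enter \eqref{eq:S}, and in this subsection we reset them to $K$. Then $y(u,\cdot)$ is still non-decreasing and right-continuous. Using oriented integrals, define
\[
g_h(q)=Z(X(q))-\int_h^{X(q)}y(u,q)\dd u,\qquad G_h(a)=\int_0^a g_h(q)\dd q .
\]
If quality $q$ is revealed at time $h\le X(q)$ and earns threshold prices from then on, she must already have earned $g_h(q)$ in order to reach her target $Z(X(q))$.

Let $\check G_h$ be the convex envelope of $G_h$ on $[0,1]$. The contact set $C_h=\{a:G_h(a)=\check G_h(a)\}$ is closed and contains $0$ and $1$. We partition $[0,1)$ into \emph{pools}. Each component $(a,a')$ of $[0,1]\setminus C_h$ gives the pool $[a,a')$, and each remaining point is a pool by itself. Let $I_h(q)$ be the pool containing $q$. Let $\bar y(u,q)$ be the mean of $y(u,\cdot)$ over $I_u(q)$, where the mean over a single point is the value there.

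\begin{lemma}\label{lem:pools}
\begin{enumerate}[label=(\alph*),nosep]
\item The sets $C_h$ increase with $h$, so pools only split.
\item We have $e(h)\in C_h$. The right derivative of $\check G_h$ is at most $Z(h)$ on $[0,e(h))$ and at least $Z(h)$ on $[e(h),1)$.
\item $\check G_0\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $J_u(a)=\int_0^a y(u,q)\dd q$ is convex, and $G_{h'}-G_h=\int_h^{h'}J_u\dd u$. So for $h'>h$, a point at which $G_h$ has a supporting line is also one at which $G_{h'}$ has a supporting line. This gives (a).

Write $e=e(h)$ and consider $G_h(a)-G_h(e)-Z(h)(a-e)$. For $a\le e$ it equals $S_Z(a,h)\ge0$. For $a\ge e$ it is also non-negative. Indeed, each $q\ge e$ has $X(q)\le h$, so \eqref{eq:supp} gives
\[
g_h(q)=Z(X(q))+K(h-X(q))\ge Z(h).
\]
Hence $G_h$ has a supporting line of slope $Z(h)$ at $e$, which gives (b).

At $h=0$ we have $G_0(e)=-S_Z(0,0)=0$ and $Z(0)=0$, so this line is zero. Also $g_0=0$ on $[e,1)$. Therefore $G_0\ge0$ and $G_0(0)=G_0(1)=0$, which gives (c).
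\end{proof}

The next lemma says that the pools redistribute exactly the right amount of money.

\begin{lemma}\label{lem:key}
For every $q$ and every $h\le X(q)$,
\[
\int_0^h\bar y(u,q)\dd u\le Z(h),
\]
with equality at $h=X(q)$.
\end{lemma}

\begin{proof}
Let $L_h$ be the linear operator that keeps a function's values on $C_h$ and interpolates linearly across the gaps. We claim that
\begin{equation}\label{eq:hull}
\check G_h(a)=\int_0^h (L_uJ_u)(a)\dd u\qquad\text{for all }a,h.
\end{equation}
We have $\check G_h=L_hG_h$. We also have $\check G_h\le L_{h'}G_h$ for every $h'$, because chords lie above the convex envelope. For $h<h'$ these facts give
\[
\int_h^{h'}L_{h'}J_u\dd u\ \le\ \check G_{h'}-\check G_h\ \le\ \int_h^{h'}L_hJ_u\dd u .
\]
The integral $\int_h^{h'}L_uJ_u\dd u$ lies between the same two bounds, since $J_u$ is convex and $C_h\subseteq C_u\subseteq C_{h'}$.

Fix $a$, and let $d_h$ be the length of the smallest closed interval around $a$ with endpoints in $C_h$. These intervals are nested. The value at $a$ of a chord of a $K$-Lipschitz function is $2K$-Lipschitz in each endpoint of the chord. So the two bounds differ at $a$ by at most $2K(h'-h)(d_h-d_{h'})$. Summing over a partition of the time interval with mesh $\delta$ gives a total error of at most $2K\delta$. Letting $\delta\to0$ and using $\check G_0=0$ proves \eqref{eq:hull}.

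The function $L_uJ_u$ is convex and $K$-Lipschitz, and its right derivative at $q$ is $\bar y(u,q)$. This is clear if $I_u(q)$ is a proper interval. Otherwise $q$ is a limit from the right of points of $C_u$, and it follows from the right-continuity of $y(u,\cdot)$. By dominated convergence, the right derivative of $\check G_h$ at $q$ is $\int_0^h\bar y(u,q)\dd u$.

By Lemma~\ref{lem:pools}(b), this integral is at most $Z(h)$ for $h<X(q)$ and at least $Z(h)$ at $h=X(q)$. If $X(q)>0$, continuity in $h$ gives equality there. If $X(q)=0$, both sides vanish.
\end{proof}

\paragraph{The auction.}
At time $u$ the seller either withdraws or names a time-$u$ pool that lies in $[0,e(u))$ and in every pool she has named before. Buyer $i$ is quoted the mean of $y_i(u,\cdot)$ over the named pool. Formally, the available scripts are the paths $u\mapsto I_u(q')$, for any $q'$, with any withdrawal time $h\le X(q')$.

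\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:char}]
Let quality $q$ name $I_u(q)$ and withdraw at $X(q)$. Let type $t_i$ accept at $\tau_i(t_i)$.

Suppose that quality $q$ follows the script of $q'$ and withdraws at $h\le X(q')$. The first acceptance time is uniform, and the expected price given that it equals $u$ is $\bar y(u,q')$. By Lemma~\ref{lem:key} and \eqref{eq:supp}, her profit is
\[
\int_0^h\bar y(u,q')\dd u-r(q)h\ \le\ Z(h)-r(q)h\ \le\ Z(X(q))-r(q)X(q).
\]
Both inequalities are tight at $q'=q$ and $h=X(q)$.

Now let buyer $i$ use any stopping rule, and let $T(q)$ be its acceptance time against the script of $q$. Suppose that $T(q)=u<X(q)$. By Lemma~\ref{lem:pools}, all qualities in $I_u(q)$ have sent the same messages through time $u$, and all are still for sale. So $T=u$ on that whole pool. These pools partition the set $\{q:T(q)<X(q)\}$, and only countably many of them are proper intervals. On each of them the quoted price is the mean of $y_i(T,\cdot)$. His expected utility is therefore
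\[
\int_{\{T<X\}}\Pr[\sigma_i>T(q)]\,\big(v_i(t_i,q)-y_i(T(q),q)\big)\dd q
=\E\big[(v_i(t_i,q)-\hat y_i)\one\{T<\sigma_i\wedge X\}\big].
\]
This is at most $\E(v_i(t_i,q)-\hat y_i)^+$. By \eqref{eq:thr}, the rule $T\equiv\tau_i(t_i)$ attains the bound. The bound is zero for the lowest type.
\end{proof}

\begin{remark}
Every history of messages is sent by some quality, so the equilibrium uses no beliefs about unexpected messages. The same inequalities show that no player gains by deviating after any history that his or her own strategy reaches.
\end{remark}

\subsection{Deriving the Optimal Mechanism}

We return to linear valuations and the allocation $(\tau^*,X^*)$. Let
\[
\psi(u)=\inf\big\{c:\Pr[\max_i\bar\phi_i(t_i)>c]\le u\big\},\qquad R(x)=\int_0^x\psi(u)\dd u .
\]
The function $R$ is concave, and $\psi(u)>\eta(q)$ exactly when $u<X^*(q)$. In particular $R(X^*(q))\ge0$.

We use the following facts from \citet{myerson}. If buyer $i$ has utility $t_ix-p$ and can secure zero, his expected payment in equilibrium is at most $\E[x\,\bar\phi_i(t_i)]$. Equality holds if his lowest type gets zero and his expected $x$ is constant on ironed intervals. Apply them, for fixed $q$, to the auction that sells at threshold prices when $\min_i\tau_i^*(t_i)<h$. For $h\le X^*(q)$ its prices are at least $\hat y_i$. This gives
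\begin{equation}\label{eq:mye}
\int_0^h y(u,q)\dd u\le\alpha(q)R(h)\quad\text{for }h\le X^*(q),\qquad\text{with equality at }h=X^*(q).
\end{equation}

We also record a property of the ironed reserve. If $0<e(u)<1$, then $\eta(q)<\eta(e(u))$ for all $q<e(u)$. So the convex envelope of $H$ is not affine near $\omega(e(u))$, and it touches $H$ there. It also touches $H$ at both endpoints. Hence
\begin{equation}\label{eq:iron}
\int_0^a(r-\alpha\eta)\dd q\ge0\quad\text{for all }a,\qquad\text{with equality at every }a=e(u).
\end{equation}

The final ingredient, proved in Appendix~\ref{app:close}, shows that any slack in \eqref{eq:main} can be paid to the seller without putting a submarket into deficit.

\begin{lemma}\label{lem:close}
The allocation $(\tau^*,X^*)$ is self-financing if and only if \eqref{eq:main} holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix an equilibrium. Let $\pi_i(t,q)$ be the probability that buyer $i$ gets the item, and let $X(q)=\E_t\sum_i\pi_i(t,q)$. Myerson's bound with $x=\alpha(q)\pi_i$ shows that total payments are at most $\E\sum_i\alpha\pi_i\bar\phi_i$. For fixed $q$ we have $\E_t\sum_i\pi_i\bar\phi_i\le R(X(q))$. So the profit is at most
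\[
\int_0^1\big(\alpha R(X)-rX\big)\dd q .
\]
Two qualities can imitate each other, so $r(q)<r(q')$ implies $X(q)\ge X(q')$. On each interval where $r$ is constant, $\alpha$ is constant too. Averaging $X$ over these intervals makes it non-increasing and, by concavity, does not lower the bound.

A non-increasing $X$ is a mixture of indicators of intervals $[0,a)$. Thus \eqref{eq:iron} gives $\int rX\ge\int\alpha\eta X$, with equality for $X^*$. The profit is therefore at most
\[
\int_0^1\alpha(q)\max_x\{R(x)-\eta(q)x\}\dd q=U^*-\E r,
\]
and $x=X^*(q)$ attains the inner maximum. If $\xi$ is non-decreasing, then $\eta=\xi$ and $U^*=U^{\mathrm{com}}$.

(ii) The equivalence follows from Theorem~\ref{thm:char} and Lemma~\ref{lem:close}. Both directions of the proof of Theorem~\ref{thm:char} show that buyers pay threshold prices in expectation. By \eqref{eq:mye}, the profit is $\int(\alpha R(X^*)-rX^*)\dd q=U^*-\E r$.

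(iii) The hypothesis implies that for almost every $u<X^*(0)$, the mean of $y(u,\cdot)$ over $[0,e(u))$ is at least $z_-(u)$. Since $y(u,\cdot)$ is non-decreasing, its mean over $[a,e(u))$ is no smaller. Integrating over $u\ge h$ gives \eqref{eq:main}.
\end{proof}

\section{Generalizations}\label{sec:gen}

The converses above concern Dutch auctions. With one buyer they extend to much larger classes of games. The proofs are in Appendix~\ref{app:gen}.

\subsection{Arbitrary Negotiations}

Say that a threshold allocation has $m$ \emph{grades} if $[0,1)$ splits into $m$ intervals on each of which $r$, $v(t,\cdot)$ and $X$ are constant.

\begin{theorem}\label{thm:neg}
Let $n=1$ and let Assumption~\ref{as:mon} hold. For a threshold allocation with $m$ grades, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item Some negotiation implements it.
\item It is self-financing.
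\item It is implemented by a negotiation in which the seller makes at most $m$ successive offers and the buyer only accepts, rejects or leaves.
\end{enumerate}
In particular, suppose that Assumption~\ref{as:lin} holds, there are finitely many qualities, and $\phi$ is strictly increasing. Then some negotiation has an equilibrium with revenue $U^*$ if and only if \eqref{eq:main} holds.
\end{theorem}

So counteroffers, lotteries, mixed strategies and longer conversations add no threshold allocation.

\subsection{Arbitrary Mechanisms}

Under hazard rate conditions, the family \eqref{eq:main} reduces to the single inequality $S_-(0,0)\ge0$. Every mechanism must satisfy this inequality if the informed seller is free to stay out.

\begin{proposition}\label{prop:mhr}
Let $n=1$ and let Assumptions~\ref{as:mon} and~\ref{as:lin} hold, with $\alpha$ and $r$ continuously differentiable on $[0,1]$. Suppose that $(1-F)/f$ is non-increasing, and that $r(q)/\alpha(q)$ and $qr'(q)/\alpha(q)$ are non-decreasing. If any mechanism for a strategic seller earns $U^{\mathrm{com}}$ and gives every quality a non-negative expected profit, then so does a Dutch auction with cheap talk.
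\end{proposition}

\section{Discussions}

\subsection{Information Structure}\label{sec:example}

Let the types be uniform on $[0,1]$, with $\alpha(q)=1+q$ and $r(q)=q$. Then $\xi$ is increasing, and the optimal reserve price for quality $q$ is $\frac12+q$. Hence $p_i^*(u)\ge(1+e(u))/2\ge z_-(u)$. By Theorem~\ref{thm:main}, cheap talk earns the commitment revenue for every $n$.

No one-round mechanism in the sense of \citet{fs} does so. The optimal allocation is unique up to null sets, and it determines the price $p_i^*$. When $e(u)<1$, every quality between $e(u)$ and $(1+e(u))/2$ would sell at this price, although it should not. Announcing the quality and posting its optimal price fails too. With one buyer, quality $q$ would earn $(\frac12+q'-q)/(2+2q')$ by announcing $q'$, which increases in $q'$.

For one buyer we can compute the pools. We have $X^*(q)=1/(2+2q)$ and
\[
g_h'(q)=h-\frac{1+2q}{4(1+q)^2}.
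\]
So $g_h$ is convex, and the only proper pool has the form $[0,s)$. Quality $s$ leaves this pool when $\int_0^s qg_h'(q)\dd q=0$, that is, at time
\[
h(s)=\frac1{2s^2}\int_0^s\frac{q(1+2q)}{(1+q)^2}\dd q .
\]
The auction holds the price at $1$ until time $h(1)\approx0.21$. It then lowers the price continuously, reaching $\frac12$ at time $\frac14$. When the price is $(1+s)/2$, the seller may interrupt, claim quality $s$, and make the final offer $\frac12+s$. A seller who exaggerates must interrupt early, and so she gives up the buyers who would have accepted the falling price. Interrupting at her true quality is optimal.

\subsection{The Role of Side Payments}

The bound $U^*$ is tight even when \eqref{eq:main} fails, provided that buyers can be made to pay for an item they may not receive. Run the clock until time $X^*(0)$ with no moves by the seller. A buyer who stops it at time $u$ pays
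\[
e(u)p_i^*(u)+(1-e(u))z_-(u).
\]
The seller must then either deliver the item or pay him $z_-(u)$. Delivering exactly when $q<e(u)$ is optimal for her. The buyer's utility from stopping at $u$ is thus $\E[(v_i-\hat y_i)\one\{u<\sigma_i\wedge X^*\}]$, which $u=\tau_i^*(t_i)$ maximizes by \eqref{eq:thr}. So $U^*$ is the optimal revenue of a strategic seller. This scheme needs a contract that binds both parties before the sale is decided. Theorem~\ref{thm:main} says when a Dutch auction can dispense with it.

\section{Conclusion}

Under the conditions of Theorem~\ref{thm:main}, a seller needs no commitment to an experiment, no mediator and no fees. It is enough to fix a schedule that says when each claim about quality may be made and at what price.

We have shown that a suitable equilibrium exists, and not that it is unique. The price schedule and the finality of withdrawal are still enforced. Two questions remain open. One is the best protocol without side payments when \eqref{eq:main} fails. The other is how much further general negotiations can go when there are several buyers.

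\appendix
\section*{Appendix}
\section{Omitted Proofs in Section~\ref{sec:opt}}

\subsection{Proof of necessity in Theorem~\ref{thm:char}}\label{app:nec}

Fix an implementing equilibrium. Let $\mathcal F_u$ be the information in the script through time $u$, including whether the seller has withdrawn.

\emph{Step 1: prices are conditional means.}
Fix a buyer $i$, a time $u<1$ in the range of $\tau_i$, and an event $E\in\mathcal F_u$. The types $t$ with $\tau_i(t)\ge u$ form an interval that contains $\underline t_i$. For such a type, let $x(t)=\one\{\tau_i(t)<\sigma_i\wedge X(q)\}$, and let $U_E(t)$ be the expectation of $\one_E$ times his equilibrium utility. He can imitate another such type $t'$ on $E$ alone, so
\[
U_E(t)\ge U_E(t')+\E\big[\one_E\,x(t')\,(v_i(t,q)-v_i(t',q))\big].
\]
By \eqref{eq:thr}, the function $\hat U_E(t)=\E[\one_E(v_i(t,q)-\hat y_i)^+]$ satisfies the same inequalities. So for $t'<t$, the increment of $U_E-\hat U_E$ has absolute value at most
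\[
\E\big[(x(t)-x(t'))\,(v_i(t,q)-v_i(t',q))\big].
\]
Sum this over a partition of an interval of types. Since $x$ jumps at most once and $v_i$ is bounded and continuous in $t$, the sum tends to zero with the mesh. Thus $U_E-\hat U_E$ is constant.

The lowest type can decline on $E$ or on its complement, and his total utility is zero. Hence $U_E(\underline t_i)=0=\hat U_E(\underline t_i)$, and $U_E=\hat U_E$. Take a type with $\tau_i(t)=u$ and divide by $\Pr[\sigma_i>u]$. As $E$ is arbitrary, the price quoted at time $u$ satisfies
\[
p_i(u)=\E[y_i(u,q)\mid\mathcal F_u]\qquad\text{almost surely on }\{u<X(q)\}.
\]
Both $y_i(u,q)$ and $\one\{q\ge a\}$ are non-decreasing in $q$, so their conditional covariance is non-negative. Therefore
\begin{equation}\label{eq:cov}
\E\big[p_i(u)\one\{a\le q<e(u)\}\big]\le\E\big[y_i(u,q)\one\{a\le q<e(u)\}\big],
\end{equation}
with equality for $a=0$.

\emph{Step 2: the seller.}
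Let $V(q)\ge0$ be the equilibrium profit of quality $q$. Put $Z(0)=0$, and $Z(h)=\inf_q\{V(q)+r(q)h\}$ for $h>0$. This function is Lipschitz on $(0,1]$. For a script that lasts until time $h$, let
\[
\Gamma_h=\int_0^h\sum_iw_i(u)p_i(u)\dd u
\]
be its expected receipts up to then. Any quality can follow this script and withdraw at $h$, so $\Gamma_h\le Z(h)$. Along the equilibrium scripts of $q$ we have $\Gamma_{X(q)}=V(q)+r(q)X(q)$, which is at least $Z(X(q))$ and hence equal to it. It follows that $Z$ supports $X$.

Multiply \eqref{eq:cov} by $w_i(u)$, sum over $i$, and integrate over $u\ge h$. We obtain
\[
S_Z(a,h)\ge\E\big[(\Gamma_{X(q)}-\Gamma_h-Z(X(q))+Z(h))\,\one\{a\le q<e(h)\}\big]\ge0 .
\]
Both inequalities are equalities at $a=h=0$.\qed

\subsection{Proof of Lemma~\ref{lem:close}}\label{app:close}

Write $X=X^*$.

\emph{Necessity.}
Let $Z$ support $X$, and take $q=q_0<\dots<q_k<e(h)$. Apply \eqref{eq:supp} to $q_j$ and $X(q_{j+1})$ for each $j<k$, and then to $q_k$ and $h$. The sum of these inequalities is
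\[
Z(X(q))-Z(h)\ge\int_h^{X(q)}\max\{r(q_j):X(q_j)>u\}\dd u .
\]
Let the points $q_j$ increase to a dense subset of $[q,e(h))$. This yields
\begin{equation}\label{eq:chain}
Z(X(q))-Z(h)\ge\int_h^{X(q)}z_-(u)\dd u .
\end{equation}
Hence $S_-\ge S_Z$.

\emph{Sufficiency.}
For $u<X(0)$, let $z_+(u)=r(e(u))$ if $e(u)<1$ and $z_+(u)=K$ if $e(u)=1$. For $u\ge X(0)$, put $z_-(u)=z_+(u)=r(0)$. If $z_-\le z\le z_+$, then $z(u)\ge r(q)$ for $u<X(q)$ and $z(u)\le r(q)$ otherwise. So $Z(h)=\int_0^hz$ supports $X$.

For $e=e(u)<1$, \eqref{eq:iron} and right-continuity give $r(e)\ge\alpha(e)\eta(e)$. Moreover $\eta(e)\ge\max\{\psi(u),0\}$, because $X(e)\le u$. Since also $\alpha\psi\le K$, we get
\begin{equation}\label{eq:cap}
z_+(u)\ge\alpha(q)\psi(u)\qquad\text{whenever }u<X(q).
\end{equation}
For $h\le X(q)$, put $D(q,h)=\int_0^h(y(u,q)-z(u))\dd u$. By \eqref{eq:mye},
\[
A(q):=D(q,X(q))=\alpha(q)R(X(q))-Z(X(q)).
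\]
The function $A$ is right-continuous, and $S_Z(a,0)=\int_a^1A$. If $r$ is continuous on $[q,q']$, then $z=z_+$ on $[X(q'),X(q))$. In that case \eqref{eq:cap} gives
\begin{equation}\label{eq:Amon}
A(q')-A(q)\ge(\alpha(q')-\alpha(q))R(X(q'))\ge0 .
\end{equation}

The functions $z$ with $z_-\le z\le z_+$ and $S_Z\ge0$ form a weakly compact subset of $L^2[0,1]$. By \eqref{eq:main}, it contains $z_-$. Choose a member that minimizes $S_Z(0,0)$, and write $S=S_Z$. Let $a^*$ be the least $a$ with $S(a,0)=0$. We must show that $a^*=0$, so suppose that $a^*>0$. Put $x=X(a^*)$, or $x=0$ if $a^*=1$. Let $h^*\ge x$ be the largest time such that $z=z_+$ almost everywhere on $[x,h^*]$.

We claim that
\begin{equation}\label{eq:D}
D(q,h)\le0\qquad\text{for all }q<a^*\text{ and }h\le h^*\wedge X(q).
\end{equation}
First let $h<x$, so that $e(h)>a^*$. The function $D(\cdot,h)$ is non-decreasing on $[0,e(h))$. Its integral over $[a^*,e(h))$ is $S(a^*,0)-S(e(h),0)-S(a^*,h)\le0$. This proves \eqref{eq:D} in this case.

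Next let $h\ge x$. If $a^*<1$, then $A(a^*)\le0$, because $\int_{a^*}^aA=-S(a,0)\le0$ for all $a>a^*$. Hence $\alpha(q)R(x)\le Z(x)$, and this also holds trivially if $a^*=1$. By \eqref{eq:mye} and \eqref{eq:cap},
\[
D(q,h)\le\alpha(q)R(x)-Z(x)+\int_x^h\big(\alpha(q)\psi(u)-z_+(u)\big)\dd u\le0 .
\]

Now $S(a,0)=\int_a^{a^*}A$ is positive for every $a<a^*$. So \eqref{eq:D} forces $h^*<X(0)$. Since $r$ has finitely many jumps, \eqref{eq:Amon} shows that $A$ is non-decreasing just to the left of $a^*$. Its left limit there is thus positive. Consequently there is $c>0$ with $S(a,0)\ge c(a^*-a)$ for all $a\le a^*$.

Take $\varepsilon>0$ with $2K\varepsilon<c$ and $h^*+\varepsilon<X(0)$. Raise $z$ to $z_+$ on $[h^*,h^*+\varepsilon]$. By the choice of $h^*$, this strictly lowers $S(0,0)$. It affects $S(a,h)$ only if $a<a^*$ and $h<h^*+\varepsilon$, and then by at most $K\varepsilon(a^*-a)$. Before the change, \eqref{eq:D} shows that such pairs satisfy
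\[
S(a,h)=S(a^*,h)+\int_a^{a^*}\big(A(q)-D(q,h\wedge X(q))\big)\dd q\ge(c-K\varepsilon)(a^*-a).
\]
So all surpluses remain non-negative. This contradicts the choice of $z$.\qed

\section{Omitted Proofs in Section~\ref{sec:gen}}\label{app:gen}

\subsection{Proof of Theorem~\ref{thm:neg}}

\paragraph{(b) implies (c).}
In the construction of Theorem~\ref{thm:char}, both $G_h$ and $\check G_h$ are affine on each grade. So $C_h$ contains either all of a grade or none of its interior. Merge the single-point pools within each grade. This changes no price, and the equilibrium proof still applies. Pools are now unions of grades, so a script names at most $m$ distinct pools. With one buyer, the price of a pool does not depend on the time. We may therefore treat the whole period in which a pool is named as a single offer. Every deviation in the resulting finite game corresponds to a deviation in the auction with the same payoff, so the equilibrium survives.

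That (c) implies (a) is immediate.

\paragraph{(a) implies (b).}
Let grade $j$ have mass $\mu_j$, values $r_j$ and $v_j(t)$, sale probability $X_j$, and threshold price $y_j=v_j(b(X_j))$. Let $P_j$ be its expected receipts in equilibrium, and put $X_{m+1}=P_{m+1}=0$. The \emph{level} $\ell(t)$ of a buyer type is the number of grades $j$ with $\tau(t)<X_j$. Almost every type buys exactly the grades $j\le\ell(t)$, and we ignore the exceptions.

Types of the same level make the same expected payment. The buyer's equilibrium utility is a maximum of finitely many continuous functions of $t$. Its difference from $\sum_j\mu_j(v_j(t)-y_j)^+$ is thus continuous, constant on each level, and zero at $\underline t$. So the difference vanishes, and level $\ell$ pays $\sum_{j\le\ell}\mu_jy_j$.

Let $Z$ interpolate linearly between the points $(X_j,P_j)$ for $j\le m+1$, with slope $r_1$ beyond $X_1$. The seller can imitate any grade or leave at the root, so $Z$ supports $X$. The function $S_Z$ is bilinear on each rectangle of the grid formed by the grade boundaries and the values $X_j$. It therefore suffices to prove, for $1\le s\le d\le m$, that
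\begin{equation}\label{eq:grid}
\sum_{s\le j\le\ell\le d}\mu_j\Pr[\ell(t)=\ell]\,y_j-\sum_{j=s}^d\mu_j(P_j-P_{d+1})\ge0,
\end{equation}
with equality for $s=1$ and $d=m$. The equality says that expected payments equal expected receipts, so only the inequalities need proof.

\emph{Notation.}
Fix $s$ and put $\theta=b(X_s)$. Let
\[
L=\{1,\dots,s-1\},\qquad M_d=\{s,\dots,d\},\qquad H_d=\{d+1,\dots,m\}.
\]
We use these sets for both grades and levels. For a node $\nu$, let $\mu_\nu$ and $F_\nu$ be the priors on grades and on buyer types, each weighted by the probability that the player's own moves lead to $\nu$. Since moves are public, the joint weight of $\nu$ is their product times the probability of the chance moves. Call $\nu$ \emph{reached} if this weight is positive. With the weights $\mu_\nu$ and $F_\nu$, define the following for play starting at $\nu$.
\begin{itemize}[nosep]
\item $\Pi_\nu(J,B)$ is the total equilibrium payment to grades in $J$ from levels in $B$. A dot denotes all grades or all levels.
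\item $W_\nu$ is the best $\mu_\nu$-weighted utility of type $\theta$ against the seller's equilibrium strategy.
\item $V_\nu(\rho)$ is the best $F_\nu$-weighted profit of a seller with value $\rho$ against the buyer's equilibrium strategy.
\end{itemize}
For $s-1\le d<m$, put
\begin{gather*}
C_\nu=\sum_{j\in L}\mu_\nu(j)v_j(\theta)-W_\nu,\qquad Z_\nu(d)=V_\nu(r_{d+1})+r_{d+1}F_\nu(H_d),\\
\Phi_\nu(d)=\Pi_\nu(\cdot,M_d)-F_\nu(M_d)\,C_\nu-\Pi_\nu(M_d,\cdot)+\mu_\nu(M_d)\,Z_\nu(d).
\end{gather*}
At the root, $C_\nu=\sum_{j\in L}\mu_jy_j$ and $Z_\nu(d)=P_{d+1}$. So there $\Phi_\nu(d)$ is the left side of \eqref{eq:grid}.

\emph{Claim 1. If $\nu$ is reached and is not a sale leaf, then $\Pi_\nu(L,B)\ge F_\nu(B)C_\nu$ for every $B\subseteq\{s,\dots,m\}$.}

Take a type of level at least $s$ who reaches $\nu$. He buys from every grade in $L$. Let $\theta$ imitate him, but leave whenever the purchase he is about to make has negative expected gain. Consider a purchase at price $p$. If the grades in $L$ contribute a positive amount to the gain of $\theta$, then $v_j(\theta)>p$ for some $j\in L$, and hence for every $j\notin L$. So at each purchase $\theta$ gets at least the contribution of $L$. Summing over purchases shows that $W_\nu$ is at least $\sum_{j\in L}\mu_\nu(j)v_j(\theta)$ minus the imitated type's payment to $L$. Integrating over types proves the claim.

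For $d=m$, the left side of \eqref{eq:grid} is $\Pi_\nu(L,M_m)-F_\nu(M_m)C_\nu$ at the root, so Claim 1 settles this case. The next claim settles the others.

\emph{Claim 2. If $\nu$ is reached and $\mu_\nu(H_d)>0$, then $\Phi_\nu(d)\ge0$.}

We use induction on the height of $\nu$, for all $d$ at once. Note that $\Phi_\nu(s-1)=0$. Write $M=M_d$, $H=H_d$ and $\rho=r_{d+1}$.

At a leaf with no sale, $\mu_\nu(L)F_\nu(M)=\mu_\nu(M)F_\nu(H)=0$, so $\Phi_\nu(d)=0$. At a leaf with a sale at price $p$, every buyer present has his level in $H$. Then $Z_\nu(d)=pF_\nu(H)$, and again $\Phi_\nu(d)=0$.

At a chance node, $\Phi_\nu$ is the average of the children's values. At a buyer node, the quantities $F$, $\Pi$ and $Z$ add over the children $c$, while $\mu_c=\mu_\nu$ and $C_\nu\le C_c$. So $\Phi_\nu\ge\sum_c\Phi_c$, and children that are not reached contribute zero.

At a seller node, the quantities $\mu$, $\Pi$ and $C$ add over the children, while $F_c=F_\nu$ and $Z_\nu(d)\ge Z_c(d)$. Thus $\Phi_\nu(d)=\sum_c\Phi_c'$, where $\Phi'_c$ is $\Phi_c(d)$ with $Z_\nu(d)$ in place of $Z_c(d)$. If $\mu_c(H)>0$, then $\Phi_c'\ge0$ by induction. Now consider a reached child with $\mu_c(H)=0$. It is not a sale leaf, so Claim 1 gives
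\begin{align*}
\Phi_c'&=\Pi_c(L,M)-F_c(M)C_c-\Pi_c(M,H)+\mu_c(M)Z_\nu(d)\\
&\ge\mu_c(M)Z_\nu(d)-\Pi_c(M,H).
\end{align*}
The last line is zero if $\mu_c(M)=0$. Otherwise, let $k\in M$ be the highest grade present at $c$. All buyers of level at least $k$ who reach $c$ buy for sure, so they make the same $\mu_c$-weighted payment. Write this payment as $C_c+\mu_c(M)\pi$, taking any $\pi$ if there are no such buyers. We give two lower bounds on $\Phi_c'$.

First, Claim 1 gives $\Pi_c(M,H)\le\mu_c(M)F_c(H)\pi$. The seller can leave at $\nu$, so $Z_\nu(d)\ge\rho F_c(H)$. Hence
\begin{equation}\label{eq:b1}
\Phi_c'\ge\mu_c(M)\,F_c(H)\,(\rho-\pi).
\end{equation}

Second, let $B=\{k,\dots,d\}$, and let $P$ be the $F_c$-weighted receipts of grade $k$ from $c$ onward. Her play is optimal at $c$, so $Z_c(k-1)=P$. Comparing definitions gives
\[
\Phi_c'=\Phi_c(k-1)+\mu_c(M)\big(F_c(B)\pi+Z_\nu(d)-P\big).
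\]
By induction, $\Phi_c(k-1)\ge0$. A seller with value $\rho$ can move from $\nu$ to $c$ and imitate grade $k$, so $Z_\nu(d)\ge P-\rho F_c(B)$. Hence
\begin{equation}\label{eq:b2}
\Phi_c'\ge\mu_c(M)\,F_c(B)\,(\pi-\rho).
\end{equation}
At least one of the bounds \eqref{eq:b1} and \eqref{eq:b2} is non-negative. This proves Claim 2, and with it (b).

\paragraph{The final statement.}
With finitely many qualities, $(\tau^*,X^*)$ has finitely many grades. If $\phi$ is strictly increasing, then $\psi$ is strictly decreasing. Equality in the proof of Theorem~\ref{thm:main}(i) then forces the allocation to be $(\tau^*,X^*)$ almost surely and the lowest type to get zero. So a negotiation earns $U^*$ exactly when it implements $(\tau^*,X^*)$. Lemma~\ref{lem:close} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:mhr}}

Here $\eta=\xi$ and $\phi$ is strictly increasing. As above, a mechanism that earns $U^{\mathrm{com}}$ sells almost every quality $q$ with probability $X^*(q)$. Its total receipts are $\int\alpha R(X^*)\dd q$. The argument for \eqref{eq:chain} with $h=0$ uses only imitation among a dense set of qualities and non-negative profits. It shows that almost every quality receives at least $\int_0^{X^*(q)}z_-$. Hence $S_-(0,0)\ge0$.

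Take $z=z_-$ in Appendix~\ref{app:close}. Since $r$ is continuous, \eqref{eq:Amon} shows that $A$ is non-decreasing. So $S_-(a,0)\ge(1-a)S_-(0,0)\ge0$ for every $a$.

With one buyer, $y(u,q)=y(q)=\alpha(q)b(X^*(q))$. For $h<X^*(a)$ we have
\[
S_-(a,h)=\int_h^{X^*(a)}\beta_a(e(u))\dd u,\qquad\text{where }\beta_a(s)=\int_a^s\big(y(q)-r(s)\big)\dd q .
\]
Now $\beta_a(a)=0$, and for $s>a$,
\[
\frac{\beta_a'(s)}{\alpha(s)}=\big[b(X^*(s))-\xi(s)\big]-\Big(1-\frac as\Big)\frac{sr'(s)}{\alpha(s)} .
\]
The cutoff $b(X^*(s))$ is $\phi^{-1}(\xi(s))$, truncated to the support of $F$. By the hazard rate condition, this truncated inverse is $1$-Lipschitz. So the right side is non-increasing in $s$, and once $\beta_a$ is negative it stays negative. Since $e$ is non-increasing, $\beta_a(e(u))$ can be negative only on an initial interval of times. Therefore
\[
S_-(a,h)\ge\min\{0,S_-(a,0)\}=0 .
\]
Theorem~\ref{thm:main}(ii) now gives the auction. In it every quality has a non-negative profit, because she could withdraw at once.\qed

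\end{document}
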